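\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mm}{minmod}

\begin{document}

\begin{center}
{\sc \Large Bias Correction Without Spurious Peaks:\\[1mm]
Order Three Is the Limit for Pointwise Risk}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hengartner, Matzner-L\o ber, Rouvi\`ere and Burr showed that a multiplicative correction removes the leading bias of the local linear smoother at a positive $C^2$ regression function, with no change in asymptotic variance. The correction can, however, create peaks. For an equispaced design, we ask how far the bias can be reduced by any estimator whose mean curve never has more peaks than the regression function. We first show that, at interior points, zero asymptotic bias remains possible with the variance of the Gaussian kernel local linear smoother. For normal errors of known variance, we then find the minimax rate under this constraint, for the largest mean square error over an interior interval. On H\"older balls of order $\beta>2$ it is $n^{-2\beta/(2\beta+1)}$ up to $\beta=3$, and $n^{-6/7}$ for every larger $\beta$. The lower bound $n^{-6/7}$ already holds for cubic polynomials and, up to a factor $n^{\mathrm{o}(1)}$, at one fixed $C^\infty$ function. The same rates hold, up to a logarithmic factor, if the estimated curve itself must be free of extra peaks with a given probability.
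\medskip

\noindent{\bf Index terms:} Nonparametric regression, bias reduction, spurious peaks, lower bound, saturation.
\end{abstract}

\section{Introduction}

Smoothing flattens peaks. For an equispaced design on $[0,1]$ and a regression function $m$ with two continuous derivatives, the Gaussian kernel smoother with bandwidth $h$ has, at interior points, bias and variance
$$
\frac{h^2}{2}m''(x)+\mathrm{o}(h^2)
\qquad\text{and}\qquad
\frac{\sigma^2}{2\sqrt\pi\,nh}\,(1+\mathrm{o}(1)).
$$
In exchange for this bias it offers a guarantee: whatever $m$ is, the mean of the estimated curve has no more peaks than $m$. This property of the Gaussian kernel underlies Silverman's test of multimodality \cite{Si} and the scale space approach of Chaudhuri and Marron \cite{CM}.
\medskip

Both facts matter when the curve is an energy spectrum. Flattened peaks distort the measured intensities. A peak of the mean curve that is absent from $m$ looks like an emission line, and it does not go away when the estimates from repeated experiments are averaged.
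\medskip

With spectra in mind, Hengartner, Matzner-L\o ber, Rouvi\`ere and Burr \cite{HMRB} set aside undersmoothing, which tends to produce spurious peaks, and studied the multiplicative correction of Linton and Nielsen \cite{LN} and Jones, Linton and Nielsen \cite{JLN}. With an oversmoothed pilot they obtained a bias $\mathrm{o}(h^2)$ at every positive $m\in C^2$, without changing the asymptotic variance. With four derivatives, the mean square error of the correction is of order $n^{-8/9}$ \cite{LN,JLN}. But the guarantee is lost. Like a higher order kernel, the multiplicative correction turns a small step into a curve with a peak (Section \ref{sec:step}).
\medskip

We determine how much of this bias reduction is compatible with the guarantee, among all estimators. The design is equispaced throughout.
\begin{itemize}
\item The conclusion of \cite{HMRB} is compatible with it. Applying a multiplicative correction to the \emph{slope} of the Gaussian smoother gives zero asymptotic bias and unchanged asymptotic variance at interior points, and creates no peak. The errors need only be independent and centered, with a common finite variance.
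\item The rate $n^{-8/9}$ is not compatible with it. For normal errors, the largest mean square error over an interior interval cannot be of smaller order than $n^{-6/7}$, even on a one-parameter family of cubics.
\item For normal errors of known variance, the rate $n^{-6/7}$ is attained when the third derivative is bounded. The estimator keeps the guarantee exactly, in finite samples and for every $m$.
\end{itemize}

The closest earlier results concern exact data and come from numerical analysis. Godunov \cite{Go} showed that linear schemes which preserve monotonicity have low order. Harten and Osher \cite{HO} limited second differences with the minmod function so that the number of extrema does not increase. Liu and Osher \cite{LO} and Liu and Tadmor \cite{LT} reached third order in this sense. We borrow the idea of a limiter. These limiters work by switching off exactly, and the mean of a statistic cannot do so: under normal errors it is analytic in the signal, so it cannot vanish on an open set unless it vanishes everywhere. Lemmas \ref{lem:seq} and \ref{lem:lim} overcome this difficulty.
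\medskip

In statistics, Donoho \cite{Do} obtained lower confidence bounds for the number of modes. Davies and Kovac \cite{DK} and Davies, Kovac and Meise \cite{DKM} fit curves with as few extrema as the data allow, and we use their principle in Theorem \ref{th:upper}(b). Our lower bound uses nearly monotone cubics, which are familiar from counterexamples in monotone approximation \cite{Sh}. The scale $n^{-1/7}$ at a shoulder appears in the work of Cheng and Hall \cite{CH} on mode testing. The change of measure is the $\chi^2$ inequality used in \cite{BL,DS}. The bias-variance bounds of Derumigny and Schmidt-Hieber \cite{DS} involve no constraint on peaks and show no saturation. To our knowledge, the guarantee on the mean curve was previously available only for smoothers of order at most two, and no limit was known for nonlinear estimators.
\medskip

Section \ref{sec:prelim} states the constraint and defines the estimators. Section \ref{sec:main} contains the results and Section \ref{sec:ex} two examples. The proofs are in Section \ref{sec:proofs}.

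\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We observe
$$
Y_i=m(x_i)+\varepsilon_i,\qquad x_i=\frac{i-1/2}{n},\qquad i=1,\dots,n.
$$
An estimator is a curve $\widehat m$ on $[0,1]$ computed from the data, possibly with auxiliary randomization. With $I=[1/4,3/4]$, put
\begin{gather*}
B(m)=\sup_{x\in I}|\E_m\widehat m(x)-m(x)|,\qquad
V(m)=\sup_{x\in I}\V_m(\widehat m(x)),\\
R(m)=\sup_{x\in I}\E_m(\widehat m(x)-m(x))^2 .
\end{gather*}
Let $r$ be the largest integer strictly below $\beta$. The H\"older ball $\mathcal H_\beta(M)$ consists of the functions with $\|m^{(j)}\|_\infty\le M$ for $0\le j\le r$ and $|m^{(r)}(x)-m^{(r)}(y)|\le M|x-y|^{\beta-r}$.

The \emph{number of peaks} $\pk(g)$ of a function or sequence $g$ is the supremum of the $k\ge0$ for which there are triples
$$
r_1<s_1<t_1\le r_2<s_2<t_2\le\dots\le r_k<s_k<t_k
$$
with $g(s_i)>\max\{g(r_i),g(t_i)\}$ for each $i$.

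\begin{defi}
An estimator has property (M) if its mean curve exists and
$$
\pk(\E_m\widehat m)\le\pk(m)\qquad\text{for every } m:[0,1]\to\mathbb R .
$$
For $0<\alpha<1$, it has property (P$_\alpha$) if $\PP_m[\pk(\widehat m)\le\pk(m)]\ge1-\alpha$ for every such $m$.
\end{defi}

The minmod of finitely many numbers is the one closest to zero if they all have the same sign, and is zero otherwise. It is $1$-Lipschitz for the maximum norm. We set $\sgn0=0$ and write $\varphi_h$ for the $\mathcal N(0,h^2)$ density.

\subsection{Multiplicative correction of the slope}
Take two bandwidths $h_0=1/L$ and $h_1\le h_0/2$, where $L$ is an integer with $4\le L\le n$. For a set $S$ of indices, let $Y^S(t)$, $t\in\mathbb R$, be the response at the point of $\{x_i:i\in S\}$ nearest to $t$. Then $\varphi_{h_1}*Y^S$ is the Gasser--M\"uller smoother \cite{GM} based on $S$. Let $p$ be this smoother for the multiples of $L$, and let $\widehat g$ be this smoother for the remaining indices. The curve $p$ serves as a pilot.

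On the cell $J_l=[lh_0,(l+1)h_0]$, $0\le l<L$, we measure the curvature and the variation of $p$ by
$$
b_l=4L^2\left\{p(lh_0)-2p\big((l+\tfrac12)h_0\big)+p((l+1)h_0)\right\},
\qquad T_l=\int_{J_l}|p'| .
$$
Put $q_l=\mm(b_{l-1},b_l)$ for $2\le l\le L-2$, and $q_l=0$ for the other $l$. Define
$$
\gamma_p(t)=\frac{q_{l+1}-q_l}{T_l}\,\sgn p'(t),\qquad t\in J_l,
$$
with $0/0=0$. The first estimator is
\begin{equation}\label{eq:est1}
\widehat m_1(x)=\widehat g(0)+\int_0^x\widehat A(t)\,\widehat g\,'(t)\,\mathrm dt,
\qquad \widehat A=1-\frac{h_1^2}{2}\gamma_p .
\end{equation}

\subsection{A corrected spline smoother}\label{sec:spline}
Let $h=\nu/n\le1/20$, with $\nu$ a positive integer. Group the data into $\lfloor n/\nu\rfloor$ consecutive bins of $\nu$ observations and discard the remainder. Bin $j$ has center $\tau_j=(j-1/2)h$ and average response $\widehat y_j$. Write $y_j=\E_m\widehat y_j$. Sequences of bin values are extended to $\mathbb Z$ by repeating their first and last terms, and $\Delta^2y_j=y_{j+1}-2y_j+y_{j-1}$. Let $N$ be the quadratic B-spline, that is, the density of the sum of three independent uniform variables on $[-1/2,1/2]$. Put
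$$
\mathcal S[z](x)=\sum_{j\in\mathbb Z}z_j\,N\Big(\frac{x-\tau_j}{h}\Big),
\qquad \kappa=\frac16-\frac1{24\nu^2}.
$$
The linear smoother $\mathcal S[\widehat y-\kappa\Delta^2\widehat y]$ is unbiased on $I$ for quadratics. We replace $\Delta^2\widehat y$ by a limited version.

Suppose that the errors are $\mathcal N(0,\sigma^2)$. For each bin, draw independent $\mathcal N(0,8\sigma^2/\nu)$ variables $\xi_j^1,\dots,\xi_j^8$, with average $\bar\xi_j$, and set $\widehat y_j^{\,r}=\widehat y_j+\xi_j^r-\bar\xi_j$. The eight sequences $\widehat y^{\,r}$ are jointly normal and uncorrelated with one another, hence independent, and each has mean $y$. Let $D^r=\Delta^2\widehat y^{\,r}$. For $z\in\mathbb R^8$ with signs $s_r=\sgn z_r$, define
$$
\Lambda(z)=s_1s_2s_3s_4s_5\,\big(2\cdot\mathbf 1\{s_6=s_7=s_8\}-1\big)\,\min(|z_1|,|z_2|,|z_3|).
$$
The second estimator is $\widehat m_2=\mathcal S[\widehat y+\widehat c\,]$, where
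$$
\widehat c_j=-\kappa\,\Lambda\big(D^1_{j-1},D^2_j,D^3_{j+1},\;D^4_{j-1},D^5_{j+1},\;D^6_{j-1},D^7_j,D^8_{j+1}\big).
$$
Taking its conditional expectation given the data removes the randomization, keeps the mean curve and does not increase the risk.

For property (P$_\alpha$), let $y^*$ have the fewest peaks among the sequences of bin values that satisfy
\begin{equation}\label{eq:box}
\max_j|y_j^*-\widehat y_j|\le\sigma\sqrt{2\log(2n/\alpha)/\nu}.
\end{equation}
The minimizers form a compact set, and we take the lexicographically smallest. The third estimator is $\widehat m_3=\mathcal S[y^*+c^*]$, where
$$
c_j^*=-\kappa\,\mm(\Delta^2y^*_{j-1},\Delta^2y^*_j,\Delta^2y^*_{j+1}).
$$

\section{Theoretical Analysis of Bias Reduction Without Spurious Peaks}\label{sec:main}

\subsection{Assumptions}
Each result says which of the following conditions it uses.
\begin{enumerate}
\item The errors are independent, with mean zero and variance $\sigma^2\in(0,\infty)$.
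\item The errors are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$ is known.
\item The bandwidths satisfy $h_1\asymp n^{-a_1}$ and $h_0\asymp n^{-a_0}$, with
$$0<5a_0<\min(2a_1,\,1-3a_1).$$
\end{enumerate}
Assumption 3 allows every $a_1\in(0,1/3)$. For $a_1=1/5$ it reads $0<a_0<2/25$. In the lower bounds, knowledge of $\sigma$ can only help the estimator.

\subsection{A technical aside}
The first lemma describes corrections that create no peak. They need not vanish where the curvature changes sign. It is enough that they act there in the direction of more smoothing.

\begin{lemma}\label{lem:seq}
Let $(y_j)_{j\in\mathbb Z}$ have finitely many nonzero increments, and let $d=\Delta^2y$. Suppose that, for all $j$,
\begin{enumerate}
\item[(i)] $|c_j|\le\frac16\min(|d_{j-1}|,|d_j|,|d_{j+1}|)$;
\item[(ii)] $c_jd_j\ge0$ whenever $d_{j-1}d_j<0$ or $d_jd_{j+1}<0$.
\end{enumerate}
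Then $\pk(\mathcal S[y+c])\le\pk(y)$.
\end{lemma}

The second lemma shows that $\Lambda$ meets these conditions in expectation, at every noise level, while remaining accurate.

\begin{lemma}\label{lem:lim}
Let $Z\in\mathbb R^8$ have independent normal coordinates, possibly degenerate, with means $(d_-,d,d_+,\,d_-,d_+,\,d_-,d,d_+)$. Then
\begin{enumerate}
\item[(i)] $|\E\Lambda(Z)|\le\min(|d_-|,|d|,|d_+|)$;
\item[(ii)] $d\,\E\Lambda(Z)\le0$ whenever $d_-d<0$ or $d\,d_+<0$.
\end{enumerate}
Moreover, for all $z\in\mathbb R^8$ and $t\in\mathbb R$,
\begin{equation}\label{eq:acc}
|\Lambda(z)-t|\le3\max_r|z_r-t|.
\end{equation}
\end{lemma}

\subsection{Main results}
We begin with the counterpart of the two theorems of \cite{HMRB}.

\begin{theo}\label{th:slope}
Under assumption 1, the estimator $\widehat m_1$ has property {\rm(M)}. For every sample, it rises and falls on the same intervals as $\widehat g$. If assumption 3 also holds, then for every $m\in C^2[0,1]$ and $x\in(0,1)$,
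$$
\E_m\widehat m_1(x)=m(x)+\mathrm o(h_1^2),\qquad
\V_m(\widehat m_1(x))=\frac{\sigma^2}{2\sqrt\pi\,nh_1}\,(1+\mathrm o(1)).
$$
\end{theo}

The next theorem shows where the improvement stops. For $\lambda>0$, consider the positive cubics
$$
\mathcal C_\lambda=\left\{x\mapsto\lambda\left[1+(x-\tfrac12)^3-3\ell^2(x-\tfrac12)\right]:\ 0\le\ell\le\tfrac18\right\}.
$$

\begin{theo}\label{th:lower}
Under assumption 2, consider any sequence of estimators that all have property {\rm(M)}, or all have property {\rm(P$_\alpha$)} for a fixed $\alpha$.
\begin{enumerate}
\item[(a)] For every $\lambda>0$,
$$
\liminf_{n\to\infty}\ n^{6/7}\sup_{m\in\mathcal C_\lambda}R(m)\ \ge\ c\,\lambda^{2/7}\sigma^{12/7}.
$$
The constant $c>0$ is absolute under {\rm(M)}, and depends only on $\alpha$ under {\rm(P$_\alpha$)}.
\item[(b)] Under {\rm(M)}, suppose that $\sup_{\mathcal C_\lambda}V=\mathrm O(1/(nh))$, where $nh\to\infty$ and $nh^7=\mathrm O(1)$. Then $\liminf_n h^{-3}\sup_{\mathcal C_\lambda}B>0$.
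\item[(c)] There is a strictly positive $m^\circ\in C^\infty[0,1]$, not depending on the estimators, such that $n^{6/7+\epsilon}R(m^\circ)\to\infty$ for every $\epsilon>0$.
\end{enumerate}
\end{theo}

Part (c) concerns a fixed function, as do the results of \cite{HMRB,LN}. It leaves no room for superefficiency, since it applies even to an estimator designed for $m^\circ$. As $8/9>6/7$, no estimator with either property has a mean square error $\mathrm O(n^{-8/9})$ uniformly on $I$ at this function.

\begin{theo}\label{th:upper}
Let assumption 2 hold, and let $h=\nu/n\le1/20$. There is an absolute constant $C$ such that the following holds for $2<\beta\le3$.
\begin{enumerate}
\item[(a)] The estimator $\widehat m_2$ has property {\rm(M)}, and
$$
\sup_{m\in\mathcal H_\beta(M)}R(m)\le C\Big(M^2h^{2\beta}+\frac{\sigma^2}{nh}\Big).
$$
\item[(b)] The estimator $\widehat m_3$ has property {\rm(P$_\alpha$)}, and satisfies the same bound with $\sigma^2\log(2n/\alpha)$ in place of $\sigma^2$.
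\end{enumerate}
\end{theo}

Together, the last two theorems give the minimax rate.

\begin{coro}\label{cor}
Under assumption 2, fix $\beta>2$ and $M>0$, and let $s=\min(\beta,3)$. As $n\to\infty$,
$$
\inf_{\widehat m\text{ with {\rm(M)}}}\ \sup_{m\in\mathcal H_\beta(M)}R(m)\ \asymp\ n^{-2s/(2s+1)}.
$$
With {\rm(P$_\alpha$)} in place of {\rm(M)}, the left side lies between constant multiples of $n^{-2s/(2s+1)}$ and $(\log n/n)^{2s/(2s+1)}$.
\end{coro}

Property (M) therefore costs nothing in rate up to three derivatives, and further derivatives do not improve the rate.

\begin{remark}
We do not close the logarithmic gap under (P$_\alpha$), and we do not know whether the rate under (M) can be attained when $\sigma$ is unknown. The obstruction sits near shoulders of $m$, so the theorems do not give the best rate for the integrated square error. We also do not claim that our estimators are positive, or that they extend to the random design of \cite{HMRB}.
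\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The usual corrections create peaks}\label{sec:step}
Let $W$ be a symmetric kernel with $\int(1+u^2)|W|<\infty$, $\int W=1$ and $\int u^2W=0$. Its response to a unit step is $F(x)=\int_{-\infty}^xW$. We have $F(0)=1/2$, $F(\infty)=1$ and
$$
\int_0^\infty x\,(1-F(x))\,\mathrm dx=\frac14\int u^2W(u)\,\mathrm du=0 .
$$
Hence $F(x)>1$ for some $x>0$, and $F$ has a peak.

Now let $K_0$ and $K_1$ be symmetric densities with finite variances. On noiseless data, the multiplicative correction in convolution form maps $m$ to
$$
(K_0*m)\cdot K_1*\Big(\frac{m}{K_0*m}\Big).
$$
For $m=1+\epsilon\mathbf 1_{[0,\infty)}$ this equals $1+\epsilon F+\mathrm O(\epsilon^2)$ uniformly, with $W=K_0+K_1-K_0*K_1$. This kernel has second moment zero. So, for any two bandwidths, the corrected curve has a peak when $\epsilon>0$ is small, although $m$ has none.

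\subsection{Heights cannot be protected as well}
The Gaussian smoother also satisfies $\E_m\widehat m\le\sup m$ for every $m$. This second guarantee cannot be added to Theorem \ref{th:slope}. A similar loss of accuracy at extrema is known for difference schemes \cite{OC}.

Under assumption 2, suppose that an estimator has this guarantee, and has variance $\mathrm O(n^{-4/5})$ at $x=1/2$ when $m(x)=1-(x-1/2)^2$. Put $\widetilde m=\min(m,1-\ell^2)$, with $\ell=\epsilon n^{-1/5}$. For large $n$, $\sum_i(m-\widetilde m)^2(x_i)\le3\epsilon^5$. For small $\epsilon$, inequality \eqref{eq:chi} below gives
$$
\E_m\widehat m(\tfrac12)-m(\tfrac12)\le(-\epsilon^2+C\epsilon^{5/2})\,n^{-2/5},
$$
where $C$ does not depend on $\epsilon$. The bias is thus not $\mathrm o(n^{-2/5})$.

\section{Proofs}\label{sec:proofs}

We use one observation throughout. For a sequence or a $C^1$ function, $\pk$ is the supremum of the $k$ such that the increments, or the derivative, take the $2k$ strict signs $+,-,\dots,+,-$ at increasing positions. Indeed, each triple contains a rise followed by a fall. Conversely, a rise followed by a fall gives a triple whose middle point is a maximizer between them.

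\subsection{Proof of Lemma \ref{lem:seq}}
Put $u_j=y_{j+1}-y_j$ and $v_j=u_j+c_{j+1}-c_j$. Then
$$
v_j-v_{j-1}=d_j+(c_{j+1}-2c_j+c_{j-1}).
$$
By (i), the term in parentheses is at most $\frac23|d_j|$ in absolute value. Therefore
\begin{equation}\label{eq:same}
\sgn(v_j-v_{j-1})=\sgn d_j .
\end{equation}
Let $f=\mathcal S[y+c]$. Its derivative is the piecewise linear function with value $v_j/h$ at the node $jh$, and it has compact support.

Take a maximal open interval on which $f'>0$. The maximum of $f'$ over it is attained at a node $jh$, and there $v_j\ge v_{j-1}$ and $v_j\ge v_{j+1}$. By \eqref{eq:same}, $d_j\ge0\ge d_{j+1}$. If one of these two numbers is zero, (i) gives $c_j=c_{j+1}=0$. Otherwise (ii) gives $c_j\ge0\ge c_{j+1}$. In both cases
$$
u_j=v_j+c_j-c_{j+1}\ge v_j>0 .
$$
By symmetry, each maximal interval on which $f'<0$ contains a node $jh$ with $u_j<0$. Every alternating pattern of signs of $f'$ is thus also a pattern of $u$, which proves the lemma.

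\subsection{Proof of Lemma \ref{lem:lim}}
For $t\ge0$, put $\psi_r(t)=\PP[Z_r>t]-\PP[Z_r<-t]$. Since $Z_r$ is symmetric about its mean, $\psi_r\ge0$ if $\E Z_r\ge0$, and $\psi_r\le0$ if $\E Z_r\le0$. Also $|\psi_r|\le1$ and $\int_0^\infty\psi_r=\E Z_r$. Write the minimum in $\Lambda$ as $\int_0^\infty\prod_{r\le3}\mathbf 1\{|Z_r|>t\}\,\mathrm dt$. Independence gives
$$
\E\Lambda(Z)=w\,(2\theta-1),\qquad
w=\psi_4(0)\psi_5(0)\int_0^\infty\psi_1\psi_2\psi_3 ,
$$
where $\theta$ is the probability that $Z_6$, $Z_7$ and $Z_8$ have the same sign. For each $r\le3$ we have $|w|\le\int_0^\infty|\psi_r|=|\E Z_r|$. This proves (i).

The products $\psi_1(t)\psi_4(0)$, $\psi_3(t)\psi_5(0)$ and $d\,\psi_2(t)$ are nonnegative, so $dw\ge0$. If $d_-d<0$, then $Z_6$ and $Z_7$ are almost surely nonzero, and
$$
\theta\le\PP[\sgn Z_6=\sgn Z_7]=\frac{1+\psi_6(0)\psi_7(0)}2\le\frac12 .
$$
If $d\,d_+<0$, the same argument applies to $Z_7$ and $Z_8$. This proves (ii).

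Finally, let $\eta=\max_r|z_r-t|$. If $\eta<|t|$, all eight signs equal $\sgn t$. Then $\Lambda(z)=\sgn(t)\min_{r\le3}|z_r|$, which is within $\eta$ of $t$. If $\eta\ge|t|$, then $|\Lambda(z)|+|t|\le2|t|+\eta\le3\eta$. This proves \eqref{eq:acc}.

\subsection{Proof of Theorem \ref{th:slope}}
\paragraph{Peaks.} Both $q_l$ and $q_{l+1}$ lie between $0$ and $b_l$. Hence
\begin{equation}\label{eq:q}
|q_{l+1}-q_l|\le|b_l|\le4L^2T_l .
\end{equation}
It follows that $|\gamma_p|\le4L^2$ and $|\widehat A-1|\le2h_1^2/h_0^2\le1/2$. So $\widehat m_1$ rises and falls with $\widehat g$.

Let $\bar g=\E_m\widehat g$. The curves $\widehat A$ and $\widehat g$ use disjoint sets of observations, so \eqref{eq:est1} gives
$$
\E_m\widehat m_1(x)=\bar g(0)+\int_0^x\E_m[\widehat A(t)]\,\bar g'(t)\,\mathrm dt .
$$
As $\E_m\widehat A>0$, we have $\pk(\E_m\widehat m_1)\le\pk(\bar g)$.

The step function $\E_mY^S$ that defines $\bar g$ has jumps $\delta_i$ at increasing points $k_i/(2n)$, with $k_i$ positive integers. The $\delta_i$ are the increments of $m$ along a subset of the design. The derivative $\bar g'(x)=\sum_i\delta_i\varphi_{h_1}(x-k_i/(2n))$ equals $\varphi_{h_1}(x)$ times a polynomial in $\exp\{x/(2nh_1^2)\}$, whose coefficient of degree $k_i$ has the sign of $\delta_i$. By Descartes' rule, $\bar g'$ has no more sign changes on $\mathbb R$ than $(\delta_i)$. Near $-\infty$ it has the sign of the first nonzero $\delta_i$. Hence $\pk(\bar g)\le\pk(m)$, and (M) follows.

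\paragraph{The two smoothers.} Now let $m\in C^2$ and let assumption 3 hold. Constants may depend on $m$ and $\sigma$. Extend $m$ to $\mathbb R$ by its end values, and put $\mu=\varphi_{h_1}*m$. Uniformly on compact subsets of $(0,1)$,
\begin{equation}\label{eq:mu}
\mu=m+\frac{h_1^2}2m''+\mathrm o(h_1^2),\qquad \mu''\to m''.
\end{equation}
Let $G$ be either $p$ or $\widehat g$, and let $\Gamma_i$ be the set of points whose nearest retained design point is $x_i$. Then $G(t)=\sum_iY_i\int_{\Gamma_i}\varphi_{h_1}(t-u)\,\mathrm du$. The corresponding step function satisfies $|\E_mY^S-m|\le CL/n$, so
$$
|\E_mG-\mu|\le CL/n=\mathrm o(h_1^2),\qquad|\E_mG'-\mu'|\le CL/(nh_1).
$$
For large $n$, the two unbounded sets $\Gamma_i$ are at distance at least $h_0/2$ from $[h_0,1-h_0]$. Since $h_0/h_1$ grows like a power of $n$, their weights in $G$ and $G'$ on that interval decay faster than any power of $n$. The other $\Gamma_i$ have length at most $L/n$. By the Cauchy--Schwarz inequality, they contribute at most $\sigma^2(L/n)\int(\varphi_{h_1}')^2$ to the variance of $G'(t)$. Writing $\|\cdot\|$ for the norm of $L^1[h_0,1-h_0]$, we obtain
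\begin{equation}\label{eq:der}
\E_m\|G'-\mu'\|^2\le\frac{CL}{nh_1^3}.
\end{equation}
For $\widehat g$, the bounded $\Gamma_i$ have length $1/n$, except for two of length $3/(2n)$ in each period of length $L/n$. Since $L\to\infty$ and $L/n=\mathrm o(h_1)$, a Riemann sum gives
\begin{equation}\label{eq:var}
\V_m(\widehat g(x))\sim\frac{\sigma^2}{n}\int\varphi_{h_1}^2=\frac{\sigma^2}{2\sqrt\pi\,nh_1}.
\end{equation}

\paragraph{The correction.} Let $x\in J_l$. For large $n$ we have $2\le l\le L-3$. By the definition of $\gamma_p$, the integrals over whole cells telescope, and
$$
Q_p:=\int_0^x\gamma_p\,p'=(1-\theta_p)\,q_l+\theta_p\,q_{l+1},
\qquad\theta_p=\frac1{T_l}\int_{lh_0}^x|p'|\in[0,1].
$$
Define $Q_\mu$ and $\theta_\mu$ in the same way, with $\mu$ in place of $p$. Each $b_j(\mu)$ is a value of $\mu''$ on $J_j$. By \eqref{eq:mu}, $Q_\mu\to m''(x)$.

Put $e=\|p'-\mu'\|$. Replacing $\mu$ by $p$ changes each $q_j$ by at most $4L^2e$. It changes $T_l$ and $T_l\theta$ by at most $e$ each, so that $T_l(\mu)|\theta_p-\theta_\mu|\le2e$. With \eqref{eq:q} applied to $\mu$, this yields $|Q_p-Q_\mu|\le12L^2e$. Since $\gamma_p$ vanishes on $J_0$ and $J_{L-1}$, we conclude that
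$$
\widehat m_1(x)=\widehat g(x)-\frac{h_1^2}2(Q_\mu+\zeta),\qquad
|\zeta|\le12L^2\|p'-\mu'\|+4L^2\|\widehat g\,'-p'\| .
$$
By \eqref{eq:der}, $\E_m\zeta^2\le CL^5/(nh_1^3)$. This tends to zero because $5a_0<1-3a_1$, and the statement on the bias follows from \eqref{eq:mu}. Because $5a_0<2a_1$, we also have $h_1^4\,\E_m\zeta^2=\mathrm o(1/(nh_1))$. The statement on the variance then follows from \eqref{eq:var}.

\subsection{Proof of Theorem \ref{th:lower}}
\paragraph{A two-point bound.} Given $m$ and $\widetilde m$, let $\rho=\sigma^{-2}\sum_i(m-\widetilde m)^2(x_i)$. Under $\PP_m$, the likelihood ratio $\mathrm d\PP_{\widetilde m}/\mathrm d\PP_m$ has mean $1$ and second moment $e^\rho$. For any statistic $T$ and event $\Omega$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi}
|\E_{\widetilde m}T-\E_mT|^2\le\V_m(T)(e^\rho-1),\qquad
\PP_{\widetilde m}[\Omega]^2\le e^\rho\,\PP_m[\Omega].
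\end{equation}
Suppose that $\pk(\widetilde m)<K$, and that $I$ contains $K$ successive triples with
$$
m(s_i)\ge\max\{m(r_i),m(t_i)\}+2\delta,\qquad\delta>0 .
$$
Any function with fewer than $K$ peaks differs from $m$ by at least $\delta$ at one of these points, of which there are at most $3K$. Under (M), this applies to $\E_{\widetilde m}\widehat m$. Therefore
\begin{equation}\label{eq:M}
\delta\le B(m)+\sqrt{V(m)(e^\rho-1)} .
\end{equation}
Under (P$_\alpha$), it applies to $\widehat m$ with $\PP_{\widetilde m}$-probability at least $1-\alpha$, and so $3K\,R(m)\ge\delta^2(1-\alpha)^2e^{-\rho}$. Since $B^2\le R$ and $V\le R$, in both cases
\begin{equation}\label{eq:R}
R(m)\ge c_0\,\delta^2/K\qquad\text{whenever }\rho\le1,
\end{equation}
with $c_0>0$ absolute or depending only on $\alpha$. No assumption on the risk at $\widetilde m$ has been used.

\paragraph{Removing a small peak.} Fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$ and $|\chi'|\le1$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-4,4]$. Let
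$$
f_\ell(z)=z^3-3\ell^2z,\qquad e_\ell(z)=3\ell^2z\,\chi(z/\ell).
$$
At $z=-2\ell,-\ell,\ell$, the cubic $f_\ell$ takes the values $-2\ell^3,2\ell^3,-2\ell^3$. With $u=z/\ell$,
$$
(f_\ell+e_\ell)'(z)=3\ell^2\{u^2-1+\chi(u)+u\chi'(u)\}\ge0 .
$$
Indeed, the braces equal $u^2$ for $|u|\le2$, and are at least $u^2-1-|u|>0$ otherwise. Moreover $|e_\ell|\le12\ell^3$, and $e_\ell$ vanishes outside an interval of length $8\ell$. For every $a$, it follows that
\begin{equation}\label{eq:e}
\sum_ie_\ell(x_i-a)^2\le144\,\ell^6(8n\ell+1).
\end{equation}

\paragraph{Parts (a) and (b).} For $1/n\le\ell\le1/8$, take
$$
m(x)=\lambda\{1+f_\ell(x-\tfrac12)\},\qquad
\widetilde m(x)=m(x)+\lambda e_\ell(x-\tfrac12).
$$
Then $m\in\mathcal C_\lambda$ and $\widetilde m$ is nondecreasing. The two-point bound applies with $K=1$, $\delta=2\lambda\ell^3$ and
$$
\rho\le1296\,\lambda^2n\ell^7/\sigma^2 .
$$
Choose $\ell$ so that the right side equals $1$, which is allowed for large $n$. Then \eqref{eq:R} gives (a).

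For (b), take $\ell=\epsilon h$. Since $nh^7$ is bounded, $\rho\le1$ for small fixed $\epsilon$, and then $e^\rho-1\le2\rho$. The square root in \eqref{eq:M} is thus at most $C\sqrt\epsilon\,\lambda\ell^3$, with $C$ independent of $\epsilon$. If also $C\sqrt\epsilon\le1$, we get $B(m)\ge\lambda\epsilon^3h^3$ for large $n$.

\paragraph{Part (c).} Put $o_j=1/2-1/j$, $\ell_j=2^{-j}$ and $\lambda_j=e^{-\sqrt j}$. Define
$$
m^\circ(x)=1+\int_0^x\sum_{j\ge j_0}\lambda_j\,f_{\ell_j}'(t-o_j)\,\chi\big(j^3(t-o_j)\big)\,\mathrm dt .
$$
Take $j_0$ so large that the terms have disjoint supports in $I$, that $4\ell_j\le2j^{-3}$ for $j\ge j_0$, and that $m^\circ>0$. Since $\lambda_j$ decays faster than any power of $j$, the function $m^\circ$ is $C^\infty$. For $|x-o_j|\le4\ell_j$, it equals $\lambda_jf_{\ell_j}(x-o_j)$ plus a constant. Its derivative is negative only on the intervals $|x-o_j|<\ell_j$.

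For large $n$, let $k>j_0$ be the smallest integer with $2^{7k}\ge n$, and put
$$
\widetilde m(x)=m^\circ(x)+\sum_{j\ge k}\lambda_je_{\ell_j}(x-o_j).
$$
This function is $C^1$, and its derivative is negative only on the intervals with $j_0\le j<k$. Hence $\pk(\widetilde m)\le k-j_0$. The triples $(o_j-2\ell_j,\,o_j-\ell_j,\,o_j+\ell_j)$, $j_0\le j\le k$, allow us to take $K=k-j_0+1$ and $\delta=2\lambda_k\ell_k^3$. Summing \eqref{eq:e} over the disjoint supports, and using $n\ell_k^7\le1$, gives $\rho\le C\lambda_k^2/\sigma^2\to0$. Since $\ell_k>n^{-1/7}/2$ and $k=\mathrm O(\log n)$, inequality \eqref{eq:R} yields
$$
R(m^\circ)\ge c\,k^{-1}e^{-2\sqrt k}\,n^{-6/7}=n^{-6/7-\mathrm o(1)} .
$$

\subsection{Proof of Theorem \ref{th:upper}}
\paragraph{Peaks.} First, $\pk(y)\le\pk(m)$. To see this, note that extending $y$ by constants adds no peak, and take triples of bins that witness the peaks of $y$. In each middle bin choose a design point where $m$ is largest, and in each outer bin one where $m$ is smallest. These points witness as many peaks of $m$.

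Each $D^r_j$ is normal with mean $d_j=\Delta^2y_j$, and the eight arguments of $\Lambda$ in $\widehat c_j$ come from independent sequences. Since $0<\kappa\le1/6$, Lemma \ref{lem:lim} shows that $c_j=\E_m\widehat c_j$ satisfies the conditions of Lemma \ref{lem:seq}. As $\mathcal S$ is linear,
$$
\pk(\E_m\widehat m_2)=\pk(\mathcal S[y+c])\le\pk(y)\le\pk(m).
$$
By a union bound, $y$ itself satisfies \eqref{eq:box} with probability at least $1-\alpha$. On that event $\pk(y^*)\le\pk(y)$. The pair $(y^*,c^*)$ always satisfies the conditions of Lemma \ref{lem:seq}, so $\widehat m_3$ has property (P$_\alpha$).

\paragraph{Risk.} Fix $m\in\mathcal H_\beta(M)$ and $x\in I$. At most three indices $j$ have $N((x-\tau_j)/h)\ne0$. For these, the bins $j-2,\dots,j+2$ lie within distance $4h$ of $x$, and they are actual bins because $h\le1/20$.

Let $P$ be the Taylor polynomial of degree two of $m$ at $x$. Let $y_j^P$ be its average over the design points of bin $j$, and put $t=h^2m''(x)$. Then
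$$
y_j^P=P(\tau_j)+\frac{1-\nu^{-2}}{24}\,t,\qquad\Delta^2y_j^P=t .
$$
For every $u$, the weights $N(u-j)$ form a probability distribution on $\mathbb Z$ with mean $u$ and variance $1/4$. Since $\kappa=1/8+(1-\nu^{-2})/24$, it follows that
\begin{equation}\label{eq:rep}
\sum_j(y_j^P-\kappa t)\,N\Big(\frac{x-\tau_j}h\Big)=P(x)=m(x).
\end{equation}
On the bins involved, $|y_j-y_j^P|\le CMh^\beta$ by Taylor's formula. Each of the variables $\widehat y_j-y_j^P$ and $D_j^r-t$ that we need therefore has second moment at most $C(M^2h^{2\beta}+\sigma^2/\nu)$. By \eqref{eq:acc}, the same is true of $\widehat c_j+\kappa t$. Subtracting \eqref{eq:rep} from $\widehat m_2(x)$ proves the bound in (a).

For (b), inequality \eqref{eq:box} gives
$$
\E_m(y_j^*-y_j^P)^2\le C\{M^2h^{2\beta}+\sigma^2\log(2n/\alpha)/\nu\}.
$$
Since minmod is $1$-Lipschitz and $\mm(t,t,t)=t$, the same bound holds for $c_j^*+\kappa t$. We conclude with \eqref{eq:rep} again.

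\subsection{Proof of Corollary \ref{cor}}
We have $\mathcal H_\beta(M)\subset\mathcal H_s(M)$. The upper bounds follow from Theorem \ref{th:upper}, with $h\asymp n^{-1/(2s+1)}$ under (M) and $h\asymp(\log n/n)^{1/(2s+1)}$ under (P$_\alpha$). For $\beta\ge3$, the lower bounds follow from Theorem \ref{th:lower}(a), because $\mathcal C_{M/6}\subset\mathcal H_\beta(M)$. For $\beta<3$ we use the classical bound for unrestricted estimators \cite[Section 2.5]{Ts}: under assumption 2, the minimax mean square error at $x=1/2$ over $\mathcal H_\beta(M)$ is at least a constant multiple of $n^{-2\beta/(2\beta+1)}$.

\end{document}
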